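\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\dist}{{\rm dist}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\tF}{{\rm F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}

\title{An Elementary Proof of Local Convergence for\\ Functional Tensor Singular Value Decomposition}
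\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the local convergence theorem of Han, Shi and Zhang for functional tensor singular value decomposition. We measure the functional mode in a single Hilbert norm adapted to the time grid. In this norm, two exponential moment calculations control the discretization error and the noise, and the constrained least squares update obeys a linear error inequality. No empirical process theory is used. The proof yields the original theorem in full, including its sharper rank-one bound. It also removes two of the original conditions, relaxes the incoherence condition, and gives quadratic convergence down to the statistical error.
\end{abstract}

\section{Introduction}\label{sec:intro}

Longitudinal studies often record many features of many subjects over time. The resulting tensor has two \emph{tabular modes} and one \emph{functional mode}, and the latter is seen only on a finite grid. For such data, \citet{han2024} introduced the functional tensor singular value decomposition (FTSVD). Their algorithm alternates power steps on the tabular modes with a least squares step over a ball of a reproducing kernel Hilbert space (RKHS). Their main result, Theorem 1 of that paper, states that well-initialized iterates converge geometrically to a singular component, up to an explicit statistical error.

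The difficulty is that the iterates depend on the data, so the grid and the noise must be controlled uniformly over an infinite-dimensional class. The original proof does this with empirical process theory. It uses the concentration theorem of \citet{bartlett2005}, which rests on Talagrand's inequality, the complexity estimate of \citet{mendelson2002} and a Gaussian analogue of it, the inequalities of \citet{adamczak2008} and \citet{pisier1983}, and two peeling arguments. To pass from averages of functions to averages of their products, it also assumes that the RKHS is closed under multiplication.

In this paper, we show that all of these can be dispensed with. We equip the RKHS $\cH$ with the norm
\begin{equation}\label{eq:star}
\|g\|_*^2:=\|g\|_{\cL^2}^2+\zeta_n^2\|g\|_\cH^2,
\end{equation}
where $\zeta_n$ is the discretization rate appearing in the theorem. A supremum over functions then becomes the length of a sum of independent vectors in a Hilbert space, which can be bounded directly.

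\subsection{Contributions}

Our contributions concern the probabilistic part of the proof, its deterministic part, and the statement.

First, one bilinear inequality supplies everything that is needed about inner products on the grid. We prove it by following $(d^2+\|S_k\|^2)^{1/2}$ along the partial sums $S_k$ of independent random matrices. The noise is handled by the chi-square moment generating function and a finite net. Beyond basic linear algebra and probability, the only facts quoted are Mercer's theorem and the size of a net of the Euclidean sphere.

Second, we compare the least squares update with a multiple of the true singular function that reflects the current tabular estimates. This removes one error term and all sign conventions. In the norm \eqref{eq:star}, every term of the resulting inequality has the error as a factor, so a single division completes the estimate.

Third, the argument proves a stronger statement (Theorem \ref{thm:main}), of which the original theorem is an immediate consequence (Corollary \ref{cor:original}).

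\subsection{Related Work}

The closest work is \citet{han2024}. The model, the algorithm and the target bound are theirs. So is the plan of fixing a good event and then analyzing the two kinds of update, the functional one through the basic inequality of least squares. We use none of their lemmas. Related RKHS tensor decompositions were later developed by \citet{larsen2024} and \citet{steidle2026}. We are not aware of another proof of the theorem considered here.

Our tabular step follows the usual analysis of \emph{tensor power iteration} under incoherence \citep{anandkumar2014}. For purely tabular tensors, quadratic convergence of power and alternating methods is known; see, e.g., \citet{sharan2017} and \citet{hu2025}.

Another related topic is \emph{kernel regression}. The norm \eqref{eq:star} is standard there, and its unit ball is essentially the ellipsoid used by \citet{mendelson2002}. The covariance deviation whitened on one side, which we bound in Lemma \ref{lm:grid}, appears in the analysis of ridge regression by \citet{caponnetto2007}. They apply a Bernstein inequality involving only the total variance, which would cost a logarithmic factor at our confidence level. Least squares over an RKHS ball was studied by \citet{page2019}.

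Finally, we claim no new \emph{concentration inequality}. Hilbert space bounds that separate the total variance from the directional variance follow from \citet{talagrand1996}; see \citet{janz2026} for martingale versions. Our direct calculation draws on two known ideas: tracking a smooth function of the norm \citep{pinelis1994}, and reducing a vector tail bound to a scalar one by a pathwise inequality \citep{rakhlin2015}. The Gaussian calculation in Lemma \ref{lm:noise} is classical; see, e.g., \citet{laurent2000}.

\section{Functional Tensor Model}\label{sec:model}

\subsection{Notation and Preliminaries}

We write $\|\cdot\|_2$ for the Euclidean or $\ell^2$ norm and $\bbS^{p-1}$ for the unit sphere of $\bbR^p$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\tF$. Let $\cL^2=\cL^2([0,1])$. Given grid points $s_1,\ldots,s_n$, put
\[
\langle f,g\rangle_n:=\frac1n\sum_{k=1}^n f(s_k)g(s_k),\qquad \|f\|_n^2:=\langle f,f\rangle_n.
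\]
Let $\cH$ be an RKHS on $[0,1]$ with continuous kernel $\bbK$. We use Mercer's theorem in the following form \citep[Theorems 4.49 and 4.51]{steinwart2008}. There are finitely or countably many eigenvalues $\mu_j>0$ and continuous $\cL^2$-orthonormal functions $\phi_j$ such that $\bbK(s,s')=\sum_j\mu_j\phi_j(s)\phi_j(s')$ for all $s,s'$, and $\{\sqrt{\mu_j}\phi_j\}$ is an orthonormal basis of $\cH$.

\begin{Assumption}[Kernel]\label{as:kernel}
$\bbK(s,s)\le1$ for all $s\in[0,1]$.
\end{Assumption}
By the reproducing property, this gives $\|f\|_{\cL^2}\le\|f\|_\infty\le\|f\|_\cH$.

\subsection{Observations}

We describe the observed tensor by its $p_1\times p_2$ time slices
\begin{equation}\label{eq:model}
\bY_k=\sum_{m=1}^r\lambda_m\xi_m(s_k)\,a_mb_m^\top+\bZ(s_k)+\beps_k,\qquad k=1,\ldots,n.
\end{equation}
Here $\lambda_m>0$, $\|a_m\|_2=\|b_m\|_2=\|\xi_m\|_{\cL^2}=1$, and $\|\xi_m\|_\cH\le C_\xi$. As in \citet{han2024}, $C_\xi$ is regarded as a universal constant; necessarily $C_\xi\ge1$. The matrix-valued function $\bZ$ is an arbitrary remainder. The points $s_k$ are i.i.d.\ uniform on $[0,1]$. The entries of the matrices $\beps_k$ are i.i.d.\ $N(0,\tau^2)$ and independent of the grid. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest $\lambda_m$, and let $\kappa:=\lambda_{\max}/\lambda_{\min}$.

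\section{The Constrained Power Iteration}\label{sec:method}

We now recall Algorithm 1 of \citet{han2024}. For unit vectors $a,b$, choose
\begin{equation}\label{eq:functional}
\tilde\xi\in\mathop{\rm arg\,min}_{\|f\|_\cH\le C_\xi\lambda_{\max}}\ \sum_{k=1}^n\|\bY_k-f(s_k)ab^\top\|_\tF^2,
\qquad\text{and set}\quad \Xi(a,b):=\tilde\xi/\|\tilde\xi\|_{\cL^2}.
\end{equation}
A minimizer exists because the ball is weakly compact, and any minimizer may be chosen. Starting from unit vectors $a^{(0)},b^{(0)}$ and $\xi^{(0)}=\Xi(a^{(0)},b^{(0)})$, the algorithm computes
\begin{equation}\label{eq:iteration}
a^{(t+1)}\propto\sum_{k=1}^n\xi^{(t)}(s_k)\bY_kb^{(t)},\quad
b^{(t+1)}\propto\sum_{k=1}^n\xi^{(t)}(s_k)\bY_k^\top a^{(t)},\quad
\xi^{(t+1)}=\Xi(a^{(t)},b^{(t)}),
\end{equation}
where $\propto$ denotes normalization to unit length. That all normalizations are well defined is part of what we prove.

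\section{Statistical Theory}\label{sec:theory}

Errors are measured by $\dist(x,y)$, the sine of the angle between $x$ and $y$. The angle is Euclidean for vectors and is taken in $\cL^2$ for functions. Following \citet{han2024}, define
\begin{gather*}
Q_n(\delta):=\Big(\frac1n\sum_j\min\{\delta^2,\mu_j\}\Big)^{1/2},\qquad \cE:=\sup_{s\in[0,1]}\|\bZ(s)\|,\\
\zeta_n:=\inf\Big\{\zeta\ge\sqrt{\log n/n}:\ Q_n(\delta)\le\zeta\delta+\zeta^2\ \text{ for all }\delta\in(0,1]\Big\}.
\end{gather*}
We abbreviate the noise-to-signal ratio by
\[
\eta:=\frac{\cE+\tau\big(\zeta_n+\sqrt{(p_1+p_2)/n}\big)}{\lambda_{\min}}.
\]

\subsection{Assumptions}

Below, $c>0$ is a small constant, specified in Theorem \ref{thm:main}.

\begin{Assumption}[Incoherence]\label{as:incoherence}
With the convention $\mu=0$ for $r=1$,
\[
\mu:=\max_{m\ne m'}\max\big\{|\langle a_m,a_{m'}\rangle|,\ |\langle b_m,b_{m'}\rangle|,\ |\langle\xi_m,\xi_{m'}\rangle_{\cL^2}|\big\}\le \frac{c}{\kappa r}.
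\]
\end{Assumption}

\begin{Assumption}[Grid density and signal strength]\label{as:snr}
$\zeta_n\le c/(\kappa^2r)$ and $\eta\le c/(\kappa r)$.
\end{Assumption}

\begin{Assumption}[Initialization]\label{as:init}
For some index $l$, both $\dist(a^{(0)},a_l)$ and $\dist(b^{(0)},b_l)$ are at most $c/(\kappa r)$.
\end{Assumption}

Each of Assumptions \ref{as:kernel}--\ref{as:init} is implied by the assumption with the same number in \citet{han2024}, where the constants are likewise taken sufficiently small or large. That paper requires in addition
\begin{equation}\label{eq:extra}
\|fg\|_\cH\le C_\cH\|f\|_\cH\|g\|_\cH\ \ (f,g\in\cH),\qquad
\frac{n}{\log^2n}\ge C\kappa(p_1+p_2),\qquad \mu\le\frac{c}{\kappa^2r^2}.
\end{equation}
We do not use \eqref{eq:extra}.

\subsection{Local Convergence}

\begin{Theorem}\label{thm:main}
Let $L:=2380\,C_\xi$, and let Assumptions \ref{as:kernel}--\ref{as:init} hold with $c=1/(6L^2)$. Put
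\[
\rho:=\eta+\kappa\big(\zeta_n+(r-1)\mu^2\big).
\]
With probability at least $1-2n^{-9}$, the iteration \eqref{eq:iteration} is well defined and
\begin{equation}\label{eq:main}
\max\big\{\dist(a^{(t)},a_l),\dist(b^{(t)},b_l),\dist(\xi^{(t)},\xi_l)\big\}\le\max\big\{2^{-2^t},\,L\rho\big\}\qquad\text{for all }t\ge0.
\end{equation}
If $r=1$, then on the same event $\max\{\dist(a^{(t)},a_l),\dist(b^{(t)},b_l)\}\le L\eta$ for all $t\ge1$.
\end{Theorem}

Since $2^{-2^t}\le2^{-t}$ and $\mu^2\le\mu$, the original result follows.

\begin{Corollary}[Theorem 1 of Han, Shi and Zhang]\label{cor:original}
Under the assumptions of \citet{han2024}, with probability at least $1-2n^{-9}$ the left side of \eqref{eq:main} is at most
\[
2^{-t}+C\left\{\frac{\cE}{\lambda_{\min}}+\frac{\tau\big(\zeta_n+\sqrt{(p_1+p_2)/n}\big)}{\lambda_{\min}}+\kappa\big(\zeta_n+(r-1)\mu\big)\right\}
\]
for all $t\ge0$. For $r=1$ and $t\ge1$, the errors of $a^{(t)}$ and $b^{(t)}$ are at most $C\eta$.
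\end{Corollary}

\begin{Remark}[The Good Event]
The original statement allows a further failure probability $C\log n\cdot e^{-c\min\{p_1,p_2\}}$, which is not needed. Our event involves only the grid and the noise. Hence $\bZ$ and the initialization may depend on these in any way.
\end{Remark}

\begin{Remark}[A Term in the Original Argument]
The uniform noise bound of \citet{han2024} contains a term of order $\tau(p_1+p_2)(\log n)\|f\|_\cH/n$. In the arXiv version, this leads to a term $\lambda_{\max}\sqrt{(p_1+p_2)\log n/n}$ in the proof of their Lemma 1. That term is absent from the statement of the lemma, and it exceeds $\lambda_{\max}\zeta_n$ when $(p_1+p_2)\log n>n\zeta_n^2$. We treat the noise conditionally on the grid, and no such term arises. The rate therefore holds as they stated it.
\end{Remark}

\section{Discussion}

The definition of $\zeta_n$ involves all scales $\delta\in(0,1]$, but the proof uses only the scale $\delta=\zeta_n$. The norm \eqref{eq:star} and linearity take care of the others, which is why no peeling is needed. Similarly, a product $f(s)g(s)$ is a linear function of the outer product of two feature vectors, so it need not belong to $\cH$.

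Like the original theorem, our result is local. We do not revisit the separate analysis of spectral initialization in \citet{han2024}. The numerical constants are displayed to make the proof easy to check and have not been optimized.

\appendix

\section{Proofs}\label{sec:proofs}

We take $l=1$ and write $\zeta=\zeta_n$ and $p=p_1+p_2$. We assume $n\ge2$, since the theorem is vacuous for $n=1$. Assumption \ref{as:snr} gives $r\zeta\le1$ and $88C_\xi\zeta\le1/4$.

\subsection{Proof of Theorem \ref{thm:main}}

Consider the following two events.
\begin{itemize}
\item[$(A_1)$] For all $f,g\in\cH$,
\[
|\langle f,g\rangle_n-\langle f,g\rangle_{\cL^2}|\le44\,\zeta\,\|f\|_\cH\|g\|_*.
\]
\item[$(A_2)$] For all $g\in\cH$, $a\in\bbS^{p_1-1}$ and $b\in\bbS^{p_2-1}$,
\[
\Big|\frac1n\sum_{k=1}^n g(s_k)\,a^\top\beps_kb\Big|\le85\,\tau\big(\zeta+\sqrt{p/n}\big)\|g\|_*.
\]
\end{itemize}
Lemmas \ref{lm:grid} and \ref{lm:noise} show that $\bbP(A_1\cap A_2)\ge1-2n^{-9}$. For the rest of Appendix \ref{sec:proofs} we work on this event, under the assumptions of the theorem, and the argument is deterministic. The next two lemmas, proved in Section \ref{sec:steps}, bound one update in terms of
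\[
\Gamma(\delta):=340\,C_\xi\big\{\kappa(r-1)(\mu+\zeta+\delta)^2+\eta\big\}.
\]

\begin{Lemma}[Functional update]\label{lm:functional}
Let $a,b$ be unit vectors with $\dist(a,a_1),\dist(b,b_1)\le\delta\le1/4$, and suppose $\delta':=\Gamma(\delta)+180C_\xi\kappa\zeta\le1/4$. Then $\xi=\Xi(a,b)$ is well defined, $\dist(\xi,\xi_1)\le\delta'$, and $\|\xi\|_*\le2$.
\end{Lemma}

\begin{Lemma}[Tabular update]\label{lm:tabular}
Let $\|b\|_2=\|\xi\|_{\cL^2}=1$, $\|\xi\|_*\le2$, and $\dist(b,b_1),\dist(\xi,\xi_1)\le\delta\le1/4$. Then $\tilde a:=n^{-1}\sum_k\xi(s_k)\bY_kb$ is nonzero and $\dist(\tilde a,a_1)\le\Gamma(\delta)$. The same holds with the two tabular modes exchanged.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assumptions \ref{as:incoherence} and \ref{as:snr} give $\rho\le3c/(\kappa r)$, that is, $L^2\kappa r\rho\le1/2$. Define the nonincreasing sequence
\[
\delta_t:=\max\Big\{\frac{2^{-2^t}}{L\kappa r},\ L\rho\Big\},\qquad\text{so that}\qquad \frac{c}{\kappa r}\le\delta_0=\frac1{2L\kappa r}\le\frac14.
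\]
Using $(\mu+\zeta+\delta)^2\le3(\mu^2+\zeta^2+\delta^2)$, $r\zeta\le1$ and $L=7\cdot340\,C_\xi$, we get
\begin{equation}\label{eq:recursion}
\Gamma(\delta_t)+180C_\xi\kappa\zeta\le340\,C_\xi(3\kappa r\delta_t^2+4\rho)\le\max\{L\kappa r\delta_t^2,\,L\rho\}\le\delta_{t+1}.
\end{equation}
We claim that at step $t$ all three errors are at most $\delta_t$ and $\|\xi^{(t)}\|_*\le2$. For $t=0$, this follows from Assumption \ref{as:init}, Lemma \ref{lm:functional} and \eqref{eq:recursion}. If it holds at step $t$, then Lemmas \ref{lm:functional} and \ref{lm:tabular} with $\delta=\delta_t$, together with \eqref{eq:recursion}, give it at step $t+1$. This proves \eqref{eq:main}. When $r=1$, we have $\Gamma(\delta)=340C_\xi\eta\le L\eta$ for every $\delta$, so Lemma \ref{lm:tabular} also gives the last assertion.
\end{proof}

\subsection{Proofs of the Lemmas Used for Theorem \ref{thm:main}}\label{sec:steps}

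Taking $f=g$ in $(A_1)$ and using $\zeta\|g\|_\cH\le\|g\|_*$ gives
\begin{equation}\label{eq:norms}
\|g\|_n^2\le45\|g\|_*^2,\qquad\qquad \|g\|_*^2\le\|g\|_n^2+45\,\zeta\|g\|_\cH\|g\|_*.
\end{equation}
Put $\bW_k:=\bZ(s_k)+\beps_k$. For unit vectors $a,b$ we have $|n^{-1}\sum_kg(s_k)a^\top\bZ(s_k)b|\le\cE\|g\|_n\le7\cE\|g\|_*$. Adding $(A_2)$,
\begin{equation}\label{eq:perturbation}
\Big|\frac1n\sum_{k=1}^ng(s_k)\,a^\top\bW_kb\Big|\le85\,\lambda_{\min}\,\eta\,\|g\|_*.
\end{equation}

We also need two facts about angles. Let $(x_m)$ be any one of the families $(a_m)$, $(b_m)$, $(\xi_m)$, with its Euclidean or $\cL^2$ norm. If $\|x\|=1$ and $\dist(x,x_1)\le\delta$, then the component of $x$ orthogonal to $x_1$ has length at most $\delta$, so
\begin{equation}\label{eq:overlap}
|\langle x,x_1\rangle|\ge\sqrt{1-\delta^2},\qquad|\langle x,x_m\rangle|\le\mu+\delta\quad(m\ge2).
\end{equation}
Next, for $x\ne0$, $\dist(x,x_1)$ is the distance from $x_1$ to the line $\bbR x$. This line contains $x/\theta$ for every $\theta\neq0$. Hence
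\begin{equation}\label{eq:angle}
\|x-\theta x_1\|<|\theta|\quad\Longrightarrow\quad x\ne0\ \text{ and }\ \dist(x,x_1)\le\|x-\theta x_1\|/|\theta|.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:functional}]
Let $\theta:=\lambda_1\langle a,a_1\rangle\langle b,b_1\rangle$ and $\Delta:=\tilde\xi-\theta\xi_1$. By \eqref{eq:overlap}, $\lambda_{\min}/2\le|\theta|\le\lambda_{\max}$. Thus $\theta\xi_1$ is feasible in \eqref{eq:functional}, and $\|\Delta\|_\cH\le2C_\xi\lambda_{\max}$.

Up to an additive constant, the objective in \eqref{eq:functional} is $\sum_k(a^\top\bY_kb-f(s_k))^2$. Its residuals at $f=\theta\xi_1$ are
\[
e_k=\sum_{m=2}^r\lambda_m\langle a,a_m\rangle\langle b,b_m\rangle\xi_m(s_k)+a^\top\bW_kb.
\]
Optimality of $\tilde\xi$ gives $\sum_k(e_k-\Delta(s_k))^2\le\sum_ke_k^2$. Expand the square, and apply \eqref{eq:perturbation}, \eqref{eq:overlap} and $|\langle\xi_m,\Delta\rangle_n|\le\|\xi_m\|_\infty\|\Delta\|_n\le7C_\xi\|\Delta\|_*$. This yields
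\[
\|\Delta\|_n^2\le\frac2n\sum_{k=1}^ne_k\Delta(s_k)\le B\|\Delta\|_*,\qquad
B:=14C_\xi\lambda_{\max}(r-1)(\mu+\delta)^2+170\lambda_{\min}\eta.
\]
The second inequality in \eqref{eq:norms} now gives $\|\Delta\|_*^2\le(B+90C_\xi\lambda_{\max}\zeta)\|\Delta\|_*$. Therefore
\[
\frac{\|\Delta\|_*}{|\theta|}\le\frac{2B}{\lambda_{\min}}+180C_\xi\kappa\zeta\le\delta'\le\frac14.
\]
Since $\|\Delta\|_{\cL^2}\le\|\Delta\|_*$, \eqref{eq:angle} shows that $\|\tilde\xi\|_{\cL^2}>0$ and $\dist(\xi,\xi_1)\le\delta'$. Finally, $\|\xi_1\|_*\le1+C_\xi\zeta\le5/4$, so
\[
\|\xi\|_*=\frac{\|\xi_1+\Delta/\theta\|_*}{\|\xi_1+\Delta/\theta\|_{\cL^2}}\le\frac{5/4+1/4}{1-1/4}=2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:tabular}]
The lemma is asserted and used only in the range $\Gamma(\delta)<1$, which holds at every step by \eqref{eq:recursion}. By \eqref{eq:model}, $\tilde a=\theta a_1+w$, where $\theta:=\lambda_1\langle b,b_1\rangle\langle\xi_1,\xi\rangle_n$ and
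\[
w:=\sum_{m=2}^r\lambda_m\langle b,b_m\rangle\langle\xi_m,\xi\rangle_n\,a_m+\frac1n\sum_{k=1}^n\xi(s_k)\bW_kb.
\]
By $(A_1)$, each $\langle\xi_m,\xi\rangle_n$ is within $88C_\xi\zeta$ of $\langle\xi_m,\xi\rangle_{\cL^2}$. Hence \eqref{eq:overlap} and \eqref{eq:perturbation} give
\begin{align*}
|\theta|&\ge\lambda_1(1-\delta^2-88C_\xi\zeta)\ge\lambda_{\min}/2,\\
\|w\|_2&\le\lambda_{\max}(r-1)(\mu+\delta)(\mu+\delta+88C_\xi\zeta)+170\lambda_{\min}\eta.
\end{align*}
Thus $\|w\|_2/|\theta|\le\Gamma(\delta)<1$, and \eqref{eq:angle} applies. Transposing the slices gives the statement for the other mode.
\end{proof}

\section{Technical Lemmas}\label{sec:technical}

It remains to bound the probabilities of $A_1$ and $A_2$. Put $d:=n\zeta^2$. The conditions defining $\zeta_n$ are closed, so $\zeta$ itself satisfies them. Since $0<\zeta\le1$, we may take $\delta=\zeta$ there, and we obtain
\[
d\ge\log n>1/2,\qquad Q_n(\zeta)\le2\zeta^2.
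\]
Define the $\ell^2$-valued feature maps
\[
\varphi(s):=\big(\sqrt{\mu_j}\,\phi_j(s)\big)_j,\qquad
\psi(s):=\Big(\sqrt{\frac{\mu_j}{\mu_j+\zeta^2}}\,\phi_j(s)\Big)_j.
\]
Their coordinates are orthonormal bases of $\cH$ for the norms $\|\cdot\|_\cH$ and $\|\cdot\|_*$, respectively. Thus functions $f,g\in\cH$ correspond bijectively to vectors $u,v\in\ell^2$ through
\begin{equation}\label{eq:coordinates}
f(s)=\langle u,\varphi(s)\rangle,\quad\|u\|_2=\|f\|_\cH;\qquad\quad g(s)=\langle v,\psi(s)\rangle,\quad\|v\|_2=\|g\|_*.
\end{equation}
Assumption \ref{as:kernel} gives $\|\varphi(s)\|_2\le1$. For $s$ uniform on $[0,1]$, we therefore have
\begin{equation}\label{eq:features}
\|\psi(s)\|_2\le\frac1\zeta,\qquad
\bbE\|\psi(s)\|_2^2=\sum_j\frac{\mu_j}{\mu_j+\zeta^2}\le\frac{nQ_n(\zeta)^2}{\zeta^2}\le4d,\qquad
\bbE\langle v,\psi(s)\rangle^2\le\|v\|_2^2.
\end{equation}
We will use $e^x\le1+x+x^2$ for $|x|\le1$, and its consequence $e^x\le1+2x$ for $0\le x\le1$.

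\begin{Lemma}[Grid]\label{lm:grid}
$\bbP(A_1^c)\le n^{-9}$.
\end{Lemma}

\begin{proof}
We work in the Hilbert space of square-summable matrices with the Frobenius inner product. Let
\[
U_k:=\varphi(s_k)\psi(s_k)^\top,\qquad X_k:=\frac\zeta4(U_k-\bbE U_k),\qquad S_k:=X_1+\cdots+X_k,\qquad S_0:=0.
\]
By \eqref{eq:coordinates}, $\langle f,g\rangle_n-\langle f,g\rangle_{\cL^2}=4u^\top S_nv/(n\zeta)$. So $A_1$ holds whenever $\|S_n\|_\tF\le11d$.

We have $\|U_k\|_\tF\le\|\psi(s_k)\|_2$. For a fixed matrix $M$ with $\|M\|_\tF\le1$, we also have $\bbE\langle M,U_k\rangle^2\le\bbE\|M\psi(s_k)\|_2^2\le1$, by the last bound in \eqref{eq:features} applied to each row of $M$. Centering does not increase second moments, so
\begin{equation}\label{eq:moments}
\|X_k\|_\tF\le\frac12,\qquad\bbE\|X_k\|_\tF^2\le\frac{d\zeta^2}4,\qquad\bbE\langle M,X_k\rangle^2\le\frac{\zeta^2}{16}.
\end{equation}
Set $F_k:=(d^2+\|S_k\|_\tF^2)^{1/2}$. By concavity of the square root and $F_{k-1}\ge d$,
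\[
F_k-F_{k-1}\le\frac{F_k^2-F_{k-1}^2}{2F_{k-1}}
\le\underbrace{\Big\langle\frac{S_{k-1}}{F_{k-1}},X_k\Big\rangle}_{\alpha}+\underbrace{\frac{\|X_k\|_\tF^2}{2d}}_{\beta}.
\]
Since $\|S_{k-1}/F_{k-1}\|_\tF\le1$, we have $|2\alpha|\le1$. Also $0\le2\beta\le1$. Hence
\[
e^{\alpha+\beta}\le\tfrac12(e^{2\alpha}+e^{2\beta})\le1+\alpha+2\alpha^2+2\beta.
\]
Given $s_1,\ldots,s_{k-1}$, the variable $\alpha$ has mean zero, and \eqref{eq:moments} applies with $M=S_{k-1}/F_{k-1}$. Thus
\[
\bbE\big[e^{F_k-F_{k-1}}\mid s_1,\ldots,s_{k-1}\big]\le1+\zeta^2/8+\zeta^2/4\le e^{\zeta^2}.
\]
As $F_0=d$, iterating gives $\bbE e^{F_n}\le e^{d+n\zeta^2}=e^{2d}$. By Markov's inequality, $\bbP(\|S_n\|_\tF>11d)\le e^{-9d}\le n^{-9}$.
\end{proof}

\begin{Lemma}[Noise]\label{lm:noise}
$\bbP(A_1\cap A_2^c)\le n^{-9}$.
\end{Lemma}

\begin{proof}
We may assume $\tau>0$. Define the $\ell^2$-valued bilinear map
\[
N(a,b):=\frac1{\tau\sqrt n}\sum_{k=1}^n(a^\top\beps_kb)\,\psi(s_k),
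\]
and let $N_{\max}$ be the maximum of $\|N(a,b)\|_2$ over unit vectors $a,b$. By \eqref{eq:coordinates}, the average in $(A_2)$ equals $\tau\langle v,N(a,b)\rangle/\sqrt n$. So $A_2$ holds whenever $N_{\max}\le85\sqrt{d+p}$.

Fix unit vectors $a,b$, and define $\Psi:\ell^2\to\bbR^n$ by $\Psi v:=n^{-1/2}(\langle v,\psi(s_k)\rangle)_k$. Then $N(a,b)=\Psi^\top z$, where $z:=(a^\top\beps_kb/\tau)_k$ is a standard Gaussian vector independent of the grid. Under \eqref{eq:coordinates}, $\|\Psi v\|_2=\|g\|_n$. On $A_1$, the first inequality in \eqref{eq:norms} therefore shows that the eigenvalues $\gamma_i$ of $\bG:=\Psi\Psi^\top$ lie in $[0,45]$. Diagonalize $\bG$ and use $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. For every grid in $A_1$, this gives
\[
\bbE\big[e^{\|N(a,b)\|_2^2/180}\mid s_1,\ldots,s_n\big]=\prod_{i=1}^n\Big(1-\frac{\gamma_i}{90}\Big)^{-1/2}
\le e^{\tr(\bG)/90}=\prod_{k=1}^n\exp\Big(\frac{\|\psi(s_k)\|_2^2}{90n}\Big).
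\]
The factors on the right are independent. By \eqref{eq:features}, each exponent is at most $1/(90d)\le1$, so each factor has mean at most $1+8d/(90n)\le e^{d/n}$. Hence
\begin{equation}\label{eq:mgf}
\bbE\big[1_{A_1}\,e^{\|N(a,b)\|_2^2/180}\big]\le e^d.
\end{equation}

The sphere $\bbS^{q-1}$ has a $1/4$-net of at most $9^q$ points \citep[Corollary 4.2.13]{vershynin2018}. Fix such nets for $q=p_1$ and $q=p_2$. If $a',b'$ are net points nearest to $a,b$, then
\[
N(a,b)=N(a',b')+N(a-a',b)+N(a',b-b'),
\]
and each of the last two terms has norm at most $N_{\max}/4$. Thus $N_{\max}\le2\max_{a',b'}\|N(a',b')\|_2$, where the maximum is over at most $9^p\le e^{3p}$ pairs. By \eqref{eq:mgf}, Markov's inequality and a union bound,
\[
\bbP\big(A_1\cap\{N_{\max}^2>4\cdot180\,(10d+3p)\}\big)\le e^{3p}\,e^{d}\,e^{-10d-3p}=e^{-9d}\le n^{-9}.
\]
Since $4\cdot180\,(10d+3p)\le85^2(d+p)$, the lemma follows.
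\end{proof}

\end{document}
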